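# Two Auxiliary Quantiles Identify a Gaussian Copula Under Nonlinear and Nonadditive Nonignorable Missingness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feldman, Reiter and Kowal (2024) estimate a Gaussian copula from nonignorable missing data and a few known marginal quantiles. They assume a probit missingness mechanism that is linear in the latent normal scores. We prove that both linearity and additivity can be dropped. Each missingness indicator may depend on all study variables, including missing ones, through unknown measurable functions and any finite number of interactions. Two quantiles per variable still identify the copula correlation, as well as the marginal distribution of every variable that is not independent of the rest. One quantile does not. Under Lipschitz conditions, a minimum distance estimator converges at a polynomial rate. We also find the cost of leaving the mechanism unspecified. With $m$ quantiles per variable and $n$ observations, no estimator improves on the rate $(mn)^{-1/3}+n^{-1/2}$ under nonparametric additive nonignorability, whatever the link. We attain this rate for the log link, where root-$n$ estimation is therefore possible exactly when $m\gtrsim\sqrt n$.

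*Keywords:* data integration; identification; minimax rate; MNAR; nonresponse

## 1 Introduction

A Gaussian copula separates the dependence among study variables from their marginal distributions. This suits data integration, since censuses and benchmark surveys mostly publish marginal summaries. Feldman, Reiter and Kowal (2024), hereafter FRK, use this separation to handle data that are missing not at random (MNAR). They place the study variables and missingness indicators in a single Gaussian copula, and obtain posterior consistency for its correlation from one interior quantile per variable.

Their joint model forces each indicator to follow a probit regression that is linear in the latent normal scores. FRK regard additivity as the identifying restriction. They caution that interactions may invalidate their inferences, and leave other mechanisms open. The concern is a practical one. In their application, children are tested for lead when exposure is suspected, and the effect of exposure on testing may well be nonlinear and vary across neighborhoods.

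Existing theory does not cover such mechanisms. The additive nonignorable (AN) model of Hirano et al. (2001) allows any data distribution, but needs an entire marginal and excludes interactions. Sadinle and Reiter (2019) treat several ordered variables and coarser auxiliary information. However, the effect of a variable on its own missingness must lie in the span of the auxiliary functions, which for quantiles means a step function. Miao, Ding and Geng (2016) and Morikawa, Kano and Sugasawa (2026) obtain identification from normality on a known scale. Arellano and Bonhomme (2017) and Chernozhukov, Fernández-Val and Luo (2018) allow unknown marginals but require an instrument.

In this article, we keep the Gaussian copula for the study variables and enlarge the class of mechanisms. We need no instrument, no ordering of the variables and no additivity. We show that two quantiles per variable are sufficient for identification and, in general, necessary. We then quantify the value of further quantiles.

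Section 2 describes the mechanisms and presents the main theorem. Section 3 gives estimators and convergence rates. Section 4 discusses limitations. All proofs are in the supplement.

## 2 Gaussian Copula with Nonadditive Missingness

Let $Y=(Y_1,\dots,Y_p)$, $p\ge2$, have unknown continuous marginals $F_j$. We assume that the normal scores $Z_j=\Phi^{-1}\{F_j(Y_j)\}$ satisfy $Z\sim N_p(0,C)$ for a nonsingular correlation matrix $C$, and write $\Omega=C^{-1}$. Let $R_j=1$ when $Y_j$ is missing and $R_j=0$ otherwise. We observe $n$ independent copies of $R$ and the nonmissing entries of $Y$. The auxiliary information consists of $m$ interior quantiles of each variable,
$$F_j(y_{jq})=\Phi(t_{jq}),\qquad -\infty<t_{j1}<\dots<t_{jm}<\infty .$$

Our leading mechanism is
$$R_j=1\{\eta_j(Y)+\varepsilon_j>0\},\qquad \eta_j(y)=\sum_{l=1}^{L}\prod_{k=1}^p f_{jlk}(y_k),\qquad \varepsilon\sim N(0,\Sigma),\tag{1}$$
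with $\varepsilon$ independent of $Y$. The integer $L$, the nonsingular $\Sigma$ and the measurable functions $f_{jlk}$ are all unknown. The FRK model is the case in which each $\eta_j$ is affine in $Z$.

Only the complete-case probability $\pi(y)=P(R=0\mid Y=y)$ enters our results. Write $\Phi_\Sigma$ for the distribution function of $N(0,\Sigma)$, so that (1) gives $\pi=\Phi_\Sigma(-\eta)$.

**Definition.** A function of a real vector $a$ is *probit-rational* if it is a ratio of real polynomials in $a$ and in finitely many functions $\Phi_\Sigma\{\eta(a)\}$. Each of these has its own constant nonsingular $\Sigma$ and its own vector of real polynomials $\eta$. The function is defined where its denominator is nonzero. A mechanism is *probit-rational* if, almost surely,
$$\pi(Y)=\Psi\{\psi_1(Y_1),\dots,\psi_p(Y_p)\}>0\tag{2}$$
for some probit-rational $\Psi$ and some measurable vector-valued features $\psi_j$.

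Besides (1), this class contains:

- sequential AN models in which $P(R_j=0\mid R_{<j}=0,Y)$ has a logit, probit or log link and index $\sum_kf_{jk}(Y_k)$;
- multiplicative mechanisms $\pi(y)=\prod_jw_j(y_j)$, which underlie raking and include arbitrary independent self-censoring;
- finite mixtures and products of all of these.

### 2.1 Results with Two Auxiliary Quantiles

The analyst need not know which member of the class generated the data.

**Theorem 1.** *Consider two Gaussian copula models $(C,\{F_j\})$ and $(\tilde C,\{\tilde F_j\})$, each with its own probit-rational mechanism. Suppose they share two interior quantiles of each variable and give the same distribution to the complete cases. Then $C=\tilde C$. Moreover, $F_j=\tilde F_j$ for every $Y_j$ that is not independent of the other study variables.*

*If a block $X$ of the study variables is always observed and has the same law in both models, the conclusion persists when the features in (2) include arbitrary functions of the whole block $X$.*

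The exception is unavoidable. For an independent $Y_j$, a change in $F_j$ between the two quantiles can be offset by a factor $w_j(y_j)$ in $\pi$. When no variable is exceptional, the joint law of $Y$ is identified, and so is every regression estimand. If only one variable is incomplete, subtracting the respondents' contribution also identifies the imputation distribution.

The proof examines two variables on an $N\times N$ grid. The unknown functions supply $O(N)$ numbers there, while the copula has $(N-1)^2$ interaction contrasts. We show that normal orthant probabilities cannot account for the excess. For this we extend a theorem of Ax (1971) on exponentials, adapting the method of Blázquez-Sanz et al. (2021). It follows that the normal scores are determined up to location and scale, which the two quantiles then fix.

**Corollary 1.** *Consider any prior on a measurably parametrized family of such models, with a standard Borel parameter space and two fixed interior quantiles per variable. The posterior of $C$ is consistent for almost every parameter value under the prior.*

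### 2.2 Limits of Identification

The second quantile is needed even for very simple mechanisms. In addition, the tolerance for interactions in (1) is specific to the link.

**Proposition 1.** *Let $p=2$ with $Y_2$ always observed, and let $0<\tilde\rho<\rho<1$. In each case below, there are Gaussian copula models with correlations $\rho$ and $\tilde\rho$ and the same observed-data law.*

*(a) The models share one quantile of $Y_1$, at any prescribed level. One mechanism depends only on $Y_1$ and the other only on $Y_2$, so both are AN for every link.*

*(b) The models share both marginals entirely, and both mechanisms are logistic with an index that is quadratic in $Z$.*

Thus one quantile cannot separate self-censoring from missingness at random. Part (b) parallels the contrast between probit and logistic mechanisms found by Miao et al. (2016).

## 3 Estimation with Auxiliary Quantiles

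We call a complete case *retained* if it lies in the box $\prod_j[y_{j1},y_{jm}]$. Our estimators use only retained cases, so they do not rely on tail behavior. All $O_P$ statements are uniform over the stated class, and $M$ is a fixed constant.

### 3.1 Estimation under Probit-Rational Mechanisms

Take $m=2$ with fixed levels. Fix the form of $\Psi$, but let its covariance matrices vary with eigenvalues in $[1/M,M]$. Fix a compact rectangle of feature values on which the numerator and denominator of $\Psi$ are always positive. Let $\mathcal P_\Psi$ comprise the models with $\lambda_{\min}(C)\ge1/M$ for which (2) holds on the box, with features that lie in the rectangle and are $M$-Lipschitz in the normal scores. For example, this covers (1) with bounded $L$ and bounded Lipschitz $f_{jlk}$.

Choose a member of $\mathcal P_\Psi$ whose retained-case copula is closest to the empirical one in the supremum norm, up to $n^{-1/2}$. Let $\hat C$ be its correlation.

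**Theorem 2.** *There is an $a>0$ such that $\|\hat C-C\|_F=O_P(n^{-a})$ over $\mathcal P_\Psi$. There are also estimators $\hat F_j$ with*
$$\max_{k\ne j}|\Omega_{jk}|\;\sup_{y_{j1}\le y\le y_{j2}}|\hat F_j(y)-F_j(y)|=O_P(n^{-a}).$$

### 3.2 Accuracy and the Number of Quantiles

We now let $m\ge2$ vary with $n$, and take $t_{jq}=t_q$ equally spaced from $-1$ to $1$. Let $\mathcal P_\times$ comprise the models with $\lambda_{\min}(C)\ge1/M$ and $\pi(y)=\prod_jw_j(y_j)\ge1/M$ on the box. The $w_j$ are arbitrary measurable functions, so this is the nonparametric AN model with log link.

**Theorem 3.** *(a) Fix an integer $k\ge0$. There is a $c>0$ such that, for all $m$ and $n$, one can find two models with the same auxiliary quantiles for which every estimator satisfies*
$$P\left[\|\hat C-C\|_F\ge c\{(mn)^{-(k+1)/(2k+3)}+n^{-1/2}\}\right]\ge1/4$$
*under at least one of them. In both, only $Y_1$ is incomplete and $\pi$ depends on a single variable. On the box, $1/8\le\pi\le1/2$, and the first $k$ derivatives of $\pi$ in the normal scores are bounded independently of $m$ and $n$.*

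*(b) Algorithm 1 satisfies $\|\hat C-C\|_F=O_P\{(mn)^{-1/3}+n^{-1/2}\}$ over $\mathcal P_\times$, uniformly in $m\ge2$. For $M\ge10$, this is the minimax rate.*

Part (a) applies to every link. It shows that no fixed number of quantiles gives root-$n$ estimation, for any finite degree of smoothness.

Algorithm 1 rests on the invariance of log-density interactions under multiplicative reweighting (Holland and Wang, 1987). Let $Q$ be the law of a retained case and $Q^\otimes$ the product of its marginals. We can draw from $Q^\otimes$ by combining coordinates from $p$ different cases. Below, $c_0$ is a small constant and $K_0$ a large one, both depending only on $p$ and $M$.

**Algorithm 1.** Split the retained cases into five equal parts, one for each of Steps 1–5. Put $m_*=\min(m,\sqrt n)$ and $h=c_0(m_*n)^{-1/3}$. In each of $[-1,-1/2]$ and $[1/2,1]$, keep order $m_*$ of the levels $t_q$, with spacing at least of order $1/m_*$.

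1. For each $j$ and each kept level, form a window that starts at $y_{jq}$, extends toward the center of the box and contains a fraction $h$ of the observations. Let $U_j^\pm$ be the unions of the windows with $\pm t_q>0$. Set $g^\circ_j(y_j)=\operatorname{sign}(y_j-\text{sample median})$.
2. Using empirical frequencies $\hat Q$, set $g_j=1_{U_j^+}/\hat Q(U_j^+)-1_{U_j^-}/\hat Q(U_j^-)$.
3. Let $\hat e_j$ be the average of $g_j(Y_j)t(Y_j)$, where $t(\cdot)=t_q$ on the $q$th window.
4. Label draws from $Q$ with 1 and draws from $Q^\otimes$ with 0, choosing each source with probability $1/2$. Fit $\hat c/(1+\hat c)$ to the labels by least squares over
$$\log\hat c(y)=\sum_{j<k}\omega_{jk}\zeta_j(y_j)\zeta_k(y_k)+\sum_jb_j(y_j),\tag{3}$$
with the $|\omega_{jk}|$, and the supremum norms and total variations of the $\zeta_j$ and $b_j$, at most $K_0$.
5. For a function $G$, let $\hat\Theta(G)$ be the average of $G(\log\hat c-1)$ over draws from $Q^\otimes$ plus the average of $G/\hat c$ over draws from $Q$. Set
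$$\hat\Omega_{jk}=-\frac{\hat\Theta(g_jg_k^\circ)}{\hat e_j}\left[\frac{\hat\Theta(g_j^\circ g_k)}{\hat e_k\,\hat\Theta(g_j^\circ g_k^\circ)}\right],\qquad j<k,$$
with the bracket truncated to $[-K_0,K_0]$.
6. Return a correlation matrix $\hat C$ with $\lambda_{\min}\ge1/M$ whose inverse has off-diagonal entries closest to the $\hat\Omega_{jk}$.

## 4 Concluding Remarks

A few marginal quantiles identify a Gaussian copula under far weaker conditions than a linear probit mechanism. One extra quantile covers unknown nonlinear effects and any finite number of interactions. Precision is more expensive: without a parametric mechanism, root-$n$ estimation needs a number of quantiles that grows with $n$.

The results have limits. We assume continuous marginals, and unlike the AN models of Sadinle and Reiter (2019), ours restrict the data distribution. Probit-rational mechanisms approximate arbitrary ones, so Theorem 1 gives no uniform guarantee without a bound on complexity. Theorem 2 imposes such a bound, but its exponent is not explicit and we give no efficient way to compute its estimator. We establish the exact rate only for the log link. Exact rates for the probit and logit links remain open.

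# Supplement

## A Introduction

Section B proves two lemmas on normal orthant probabilities, and Section C proves the results of the main text. Constants implicit in $\lesssim$ and $\asymp$ depend only on the model class.

We use a quantitative form of the uniqueness argument of Dempster (1972). For nonsingular correlation matrices $C$ and $\tilde C$, put $\Delta=C-\tilde C$. Then
$$\operatorname{tr}\{\Delta(\tilde\Omega-\Omega)\}=\operatorname{tr}(\Delta\tilde\Omega\Delta\Omega)\ge p^{-2}\|\Delta\|_F^2.\tag{4}$$
Since $\Delta$ has zero diagonal, $\|\Delta\|_F\lesssim\max_{j\ne k}|\Omega_{jk}-\tilde\Omega_{jk}|$.

## B Orthant Probabilities and Exponentials

**Lemma 1.** *Let $a=(a_1,\dots,a_D)$ be real analytic functions on an open ball. Let $K_1,\dots,K_r$ be real polynomials in $a$ that, as functions on the ball, are linearly independent over $\mathbb Q$ modulo constants. If each $e^{K_i}$ is a probit-rational function of $a$, then $r\le D$.*

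Step 3 below follows Ax (1971) and Blázquez-Sanz et al. (2021). The main theorem of the latter assumes a sparse Galois group, which fails for the tori that arise here. Step 4 replaces that assumption.

*Proof.* Let $o$ be the center of the ball and $\mathbb M$ the fraction field of its complex-valued analytic functions. Let $\partial$ denote any coordinate partial derivative. The symbol $d$ denotes the *algebraic* (Kähler) differential of $\mathbb M$ over $\mathbb C$, with values in an $\mathbb M$-vector space $\mathcal D$. It obeys the sum and product rules, but $d(e^f)$ need not equal $e^fdf$. We use three standard facts (Ax, 1971; Rosenlicht, 1976).

- **(F1)** Elements of $\mathbb M$ are algebraically dependent over $\mathbb C$ if and only if their differentials are linearly dependent over $\mathbb M$.
- **(F2)** Each $\partial$ acts on $\mathcal D$ by $\partial(f\,dg)=(\partial f)\,dg+f\,d(\partial g)$. It also defines an $\mathbb M$-linear contraction $dg\mapsto\partial g$.
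- **(F3)** If $\sum_l\gamma_l\,du_l/u_l=dv$, where the $\gamma_l\in\mathbb C$ are linearly independent over $\mathbb Q$, then every $u_l$ is constant.

*Step 1: a linear system.* Take one of the functions $H=\Phi_\Sigma\{\eta(a)\}$ that occur, and let $\varepsilon\sim N(0,\Sigma)$. For a set $S$ of coordinates and $i\notin S$, put
$$q_S=-\tfrac12\eta_S^{\top}\Sigma_{SS}^{-1}\eta_S,\qquad G_S=P(\varepsilon_{S^c}\le\eta_{S^c}\mid\varepsilon_S=\eta_S),\qquad \ell_{i|S}=\frac{\eta_i-E(\varepsilon_i\mid\varepsilon_S=\eta_S)}{\operatorname{sd}(\varepsilon_i\mid\varepsilon_S)}.$$
Then $G_\emptyset=H$, and
$$q_{S\cup i}-q_S=-\tfrac12\ell_{i|S}^2,\qquad \partial G_S=\sum_{i\notin S}\phi(\ell_{i|S})\,G_{S\cup i}\,\partial\ell_{i|S}.\tag{5}$$
Let $L$ be the matrix with $(S,S\cup i)$ entry $\ell_{i|S}/\sqrt{2\pi}$ and zeros elsewhere. Take the direct sum over all the $H$. For each $K_i$, append a $1\times1$ block with $q=K_i$, $G=1$ and $L=0$. Index the result by $\alpha$ and put $B=\operatorname{diag}(q_\alpha)+L$. By (5), the vector $V=(e^{q_\alpha}G_\alpha)$ solves $\partial V=(\partial B)V$.

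We claim that $dB\wedge dB=0$. The $(S,S\cup i)$ entry is proportional to $d\ell_{i|S}\wedge d(\ell_{i|S}^2)=0$. The $(S,S\cup\{i,j\})$ entry is proportional to
$$d\ell_{i|S}\wedge d\ell_{j|S\cup i}+d\ell_{j|S}\wedge d\ell_{i|S\cup j}.$$
This vanishes because $\ell_{j|S\cup i}=(\ell_{j|S}-\varrho\,\ell_{i|S})/\sqrt{1-\varrho^2}$, and symmetrically, where $\varrho$ is the partial correlation of $\varepsilon_i$ and $\varepsilon_j$ given $\varepsilon_S$. All other entries are trivially zero.

By contraction, $\partial B$ commutes with $dB$ and with every partial derivative of $B$. Frobenius' theorem gives an analytic matrix $W$ with $\partial W=(\partial B)W$ and $W(o)=I$. Hence $V=WV(o)$.

*Step 2: its Lie algebra.* Let $\Lambda$ be the $\mathbb Q$-span of the functions $\bar q_\alpha=q_\alpha-q_\alpha(o)$, and let $k=\dim\Lambda$. Give position $(\alpha,\beta)$ the *weight* $\bar q_\beta-\bar q_\alpha$, and split $L=\sum_wL_w$ by weight. Let $\mathfrak n_w$ be the smallest complex space of constant matrices with $dL_w\in\mathfrak n_w\otimes\mathcal D$. By (5), $\mathfrak n_0=0$. The $\mathfrak n_w$ generate a Lie algebra $\mathfrak u$ of strictly triangular matrices.

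For $\mathbb Q$-linear $\chi:\Lambda\to\mathbb C$, let $t_\chi=\operatorname{diag}\{\chi(\bar q_\alpha)\}$. These matrices form a space $\mathfrak t$ of dimension $k$, and $[t_\chi,A]=-\chi(w)A$ when $A$ has weight $w$. So $\mathfrak g=\mathfrak t\oplus\mathfrak u$ is a Lie algebra with $[\mathfrak g,\mathfrak g]\subset\mathfrak u$.

Write $W=\operatorname{diag}(e^{\bar q_\alpha})\,U$. Then $\partial U=(\sum_we^w\partial L_w)U$ and $U(o)=I$. Therefore $U=\exp T$ for an analytic $\mathfrak u$-valued function $T$. Since $G_\alpha=e^{-q_\alpha(o)}\{UV(o)\}_\alpha$, *each $H$ is a polynomial in the coordinates of $T$.*

*Step 3: an invariant form.* Put $\vartheta(w)=e^{-w}d(e^w)-dw$, which is $\mathbb Q$-linear in $w$, and $\vartheta=\operatorname{diag}\{\vartheta(\bar q_\alpha)\}$. Define
$$\theta=W^{-1}(dW-dB\,W)=U^{-1}\Big(\vartheta-\sum_we^w\,dL_w\Big)U+U^{-1}dU\ \in\ \mathfrak g\otimes\mathcal D.\tag{6}$$
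Because $\partial B$ commutes with $dB$, we have $\partial(dW-dB\,W)=(\partial B)(dW-dB\,W)$. Hence $\partial\theta=0$. Because $dB\wedge dB=0$, we also have $d\theta=-\theta\wedge\theta$.

Let $\mathfrak h$ be the smallest complex subspace with $\theta\in\mathfrak h\otimes\mathcal D$, and write $\theta=\sum_iA_i\theta_i$ in a basis of $\mathfrak h$. By minimality, the $\theta_i$ are independent over $\mathbb C$. They are then independent over $\mathbb M$. Indeed, take a shortest relation with one coefficient equal to 1. Applying each $\partial$ shows that all its coefficients are constant.

Consequently the forms $\theta_i\wedge\theta_j$, $i<j$, are independent. The identity $\sum_{i<j}[A_i,A_j]\,\theta_i\wedge\theta_j=-\sum_iA_i\,d\theta_i$ now shows that $\mathfrak h$ is a Lie subalgebra.

*Step 4: $\mathfrak h=\mathfrak g$.* Let $w_1,\dots,w_k$ be a basis of $\Lambda$, and suppose $\sum_ic_i\vartheta(w_i)=0$ with $c_i\in\mathbb C$. Write $c_i=\sum_l\gamma_ln_{li}$ with integers $n_{li}$ and $\mathbb Q$-independent $\gamma_l$. By (F3), each $\exp(\sum_in_{li}w_i)$ is constant, so all $c_i=0$. The $\mathfrak t$-component of $\theta$ is $\vartheta$, so $\mathfrak h$ projects onto $\mathfrak t$.

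Suppose $\mathfrak h\cap\mathfrak u\ne\mathfrak u$. Since $\mathfrak u$ is nilpotent, the image of $\mathfrak h\cap\mathfrak u$ in $\mathfrak u/[\mathfrak u,\mathfrak u]$ is a proper subspace. It is stable under $\mathfrak t$, because $\mathfrak h$ projects onto $\mathfrak t$, so it splits by weight. Hence there are $w\ne0$ and a linear functional $\lambda$ on $\mathfrak u$ that is nonzero on $\mathfrak n_w$ but vanishes on $[\mathfrak u,\mathfrak u]$, on $\mathfrak h\cap\mathfrak u$, and on $\mathfrak n_{w'}$ for $w'\ne w$.

Applying $\lambda$ to the bracket of $t_\chi+A$ and $t_{\chi'}+A'$ in $\mathfrak h$ gives $\chi(w)\lambda(A')=\chi'(w)\lambda(A)$. Taking $\chi'(w)=1$, we find a constant $c$ with $\lambda(A)=c\,\chi(w)$ throughout $\mathfrak h$. Apply this identity to (6), reduced modulo $[\mathfrak u,\mathfrak u]$. With $J=\lambda(T)$, it reads
$$dJ-J\vartheta(w)-e^w\lambda(dL_w)=c\,\vartheta(w).$$
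Equivalently, $f=(J+c)e^{-w}$ satisfies
$$df+f\,dw=\lambda(dL_w).\tag{7}$$

The right side is nonzero by minimality of $\mathfrak n_w$. By (5), it has the form $\sum_ic_i\,d\ell_i$, where $\ell_i^2=\gamma_i-2w$ for distinct constants $\gamma_i$, and $c_1\ne0$. So $df$ is a multiple of $dw$, and (F1) shows that $f$ is algebraic over $\mathbb C(w)$. Thus (7) is a differential equation among algebraic functions of $w$.

Take its normalized trace down to the field $\mathbb C(\ell_1)$. The trace commutes with $d/dw$. It annihilates $\ell_i$ for $i>1$, since $\ell_1^2+\gamma_i-\gamma_1$ is not a square in that field. We obtain a rational function $f_1$ with
$$f_1'(x)-xf_1(x)=c_1\ne0.$$
A pole of $f_1$ would give the left side a pole, and no polynomial solves the equation, by comparison of degrees. This contradiction proves $\mathfrak h=\mathfrak g$.

*Step 5: counting.* By Steps 3 and 4, $\theta$ has $k+\dim\mathfrak u$ coordinates that are independent over $\mathbb M$. Choose the basis $w_i$ to include the $r$ functions $K_i-K_i(o)$. By (6), the coordinates of $\theta$ lie in the span of the differentials of $a$, of the coordinates of $T$, and of the $e^{w_i}$. By hypothesis and Step 2, $r$ of these exponentials are rational functions of $a$ and $T$. Hence $k+\dim\mathfrak u\le D+\dim\mathfrak u+k-r$. ∎

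A *contrast* is a nonzero $N\times N$ integer matrix $\nu$ with zero row and column sums. For a grid $(a_1,\dots,a_N,b_1,\dots,b_N)$, write $\nu\cdot\kappa=\sum_{i,l}\nu_{il}\kappa(a_i,b_l)$.

**Lemma 2.** *Let $\kappa$ be a polynomial and $\Xi$ a probit-rational function on $\mathbb R^s\times\mathbb R^s$, and let $(N-1)^2>2Ns$. Let $\mathcal Z$ be the set of grids with $e^{\kappa(a_i,b_l)}=\Xi(a_i,b_l)$ for all $i,l$. On every connected analytic submanifold contained in $\mathcal Z$, some contrast $\nu\cdot\kappa$ is constant.*

*Proof.* Suppose not. A basis of the contrasts then gives $(N-1)^2$ polynomials in the $2Ns$ grid coordinates that are $\mathbb Q$-independent modulo constants. By analytic continuation, they remain so on a coordinate ball. Their exponentials $\prod_{i,l}\Xi(a_i,b_l)^{\nu_{il}}$ are probit-rational, contradicting Lemma 1. ∎

## C Proofs of the Results in Sections 2 and 3

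### Proof of Theorem 1

Both complete-case probabilities are positive, so the two laws of $Y$ are mutually absolutely continuous. Hence the two sets of normal scores satisfy $\tilde z_j=h_j(z_j)$, where $h_j$ is an increasing, locally absolutely continuous bijection of $\mathbb R$ with $h_j'>0$ almost everywhere. The shared quantiles give $h_j(t_{jq})=t_{jq}$ for $q=1,2$. Equating complete-case densities on the $z$ scale gives
$$\phi_C(z)\,\pi\ \propto\ \phi_{\tilde C}\{h(z)\}\prod_jh_j'(z_j)\,\tilde\pi\qquad\text{almost everywhere}.$$

Fix a typical value of $(z_3,\dots,z_p)$ and write $(u,v)=(z_1,z_2)$. For some positive functions $f$ and $g$, and almost all $(u,v)$,
$$e^{K(u,v)}=f(u)g(v)\,\pi/\tilde\pi,\qquad K(u,v)=\Omega_{12}uv-\tilde\Omega_{12}h_1(u)h_2(v).$$
Collect $u$, $h_1(u)$, $f(u)$ and both models' features of the first variable in a vector $a(u)$. Define $b(v)$ likewise, padding to equal length. The display becomes $e^{\kappa\{a(u),b(v)\}}=\Xi\{a(u),b(v)\}$, with $\kappa$ polynomial and $\Xi$ probit-rational.

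The set $\mathcal Z$ of Lemma 2 is semianalytic, so it is a countable union of connected analytic submanifolds (Bierstone and Milman, 1988, Section 2). Therefore almost every $(u_1,\dots,u_N,v_1,\dots,v_N)$ lies in one of countably many level sets
$$\Big\{\sum_{i,l}\nu_{il}K(u_i,v_l)=c\Big\}.$$
An absolutely continuous function has zero derivative almost everywhere on each of its level sets. Choose $(i,l)$ with $\nu_{il}\ne0$. Apply this fact in $u_i$, and then in $v_l$ to the resulting derivative. We find that $K_{uv}(u_i,v_l)=0$ almost everywhere on the level set, where
$$K_{uv}=\Omega_{12}-\tilde\Omega_{12}h_1'(u)h_2'(v).$$

Let $E=\{K_{uv}\ne0\}$, and draw the $u_i$ and $v_l$ independently from $N(0,1)$. Two applications of Jensen's inequality give
$$P\{(u_1,v_1)\in E\}^{N^2}\le P\{(u_i,v_l)\in E\text{ for all }i,l\}=0.$$
So $K_{uv}=0$ almost everywhere. Integrating over $[t_{11},t_{12}]\times[t_{21},t_{22}]$ gives $\Omega_{12}=\tilde\Omega_{12}$. If this entry is nonzero, integrating over $v\in[t_{21},t_{22}]$ alone gives $h_1'=1$. Then $h_1$ is the identity and $F_1=\tilde F_1$.

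The same holds for every pair, so (4) yields $C=\tilde C$. A variable is independent of the others exactly when its row of $\Omega$ vanishes off the diagonal. This proves the first assertion.

For the second, the argument still applies to every pair with at most one member in $X$, because features of $X$ become univariate once the other coordinates are fixed. For pairs within $X$, the correlations agree by assumption. Every term of the trace in (4) therefore vanishes, and the conclusion follows as before. ∎

### Proof of Corollary 1

The observed-data law is almost surely a measurable function of the infinite sample. By Theorem 1, $C$ is a function of that law, and Lusin's separation theorem lets us take this function to be Borel. Martingale convergence then gives the result, as in Doob (1949). ∎

### Proof of Proposition 1

(a) Write $X=Y_2$, and let $X$ and $\epsilon$ be independent standard normals. In the first model, $Y_1=\beta X+\epsilon$. In the second, $S(Y_1)=\tilde\beta X+\epsilon$, where $\tilde\beta=\beta/s$ with $s>1$, and $S(y)=sy+\xi(y)$ is increasing. Both are Gaussian copula models, with correlations $\beta/\sqrt{1+\beta^2}$ and $\tilde\beta/\sqrt{1+\tilde\beta^2}$. Their densities $p$ and $\tilde p$ satisfy
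$$\frac{\tilde p}{p}=f(y)\,g(x)\,e^{\tilde\beta x\xi(y)},\qquad f(y)=S'(y)\,e^{\{y^2-S(y)^2\}/2},\qquad g(x)=e^{(\beta^2-\tilde\beta^2)x^2/2}.\tag{8}$$
Choose $\beta$ and $s$ to give the correlations $\rho$ and $\tilde\rho$, and choose a constant $\xi$ to match the prescribed quantile. For small $c$, the functions $\pi=cf(y)$ and $\tilde\pi=ce^{-\tilde\beta\xi x}/g(x)$ take values in $(0,1)$, and $p\pi=\tilde p\tilde\pi$. The law of $X$ is common to both models, so its law among nonrespondents also agrees.

(b) Let $p$ and $\tilde p$ be the standard bivariate normal densities with the two correlations. Take $\pi=\tilde p/(p+\tilde p)$ and $\tilde\pi=p/(p+\tilde p)$. Their logits are quadratic, and again $p\pi=\tilde p\tilde\pi$. ∎

### Proof of Theorem 2

*Step 1: an approximate identity.* Among retained cases, the density of $Z$ is Lipschitz and bounded above and below. Its marginal quantile functions $\zeta_j:[0,1]\to[t_{j1},t_{j2}]$ therefore have derivatives with the same properties. So does its copula density
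$$c(x)\propto\phi_C\{\zeta(x)\}\,\pi\prod_j\zeta_j'(x_j).$$

Take two members of $\mathcal P_\Psi$ whose retained-case copulas differ by at most $\epsilon\le1$. Averaging over cubes of side $\epsilon_1=\epsilon^{1/(p+1)}$ gives $\|\log c-\log\tilde c\|_\infty\lesssim\epsilon_1$. Fix all coordinates but the first two, call these $(u,v)$, and put
$$K(u,v)=\Omega_{12}\zeta_1(u)\zeta_2(v)-\tilde\Omega_{12}\tilde\zeta_1(u)\tilde\zeta_2(v).$$
Form $a(u)$ and $b(v)$ as in the proof of Theorem 1, now including in $a$ the feature values of the fixed coordinates. Then $K=\kappa\{a(u),b(v)\}$ and
$$\big|\kappa-\log\Xi(\cdot\,;\sigma)\big|\lesssim\epsilon_1\quad\text{at every }\{a(u),b(v)\}.\tag{9}$$
Here $\sigma$ lists the covariance matrices of both mechanisms. The functions $\kappa$ and $\Xi$ depend only on the class. The vectors $a$ and $b$ range over fixed compact rectangles, and $\log\Xi$ is jointly analytic near the compact set of possible $(a,b,\sigma)$.

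*Step 2: finitely many contrasts.* Take $N$ as in Lemma 2. Consider the set of pairs $(\sigma,\text{grid})$, with the grid in these rectangles, for which all $N^2$ residuals in (9) vanish. It is compact and semianalytic. It therefore has a partition into finitely many analytic cells, say $J$, with the $\sigma$ coordinates listed first (van den Dries and Miller, 1996, Section 4). Each cell is a connected analytic manifold that projects submersively onto its set of $\sigma$ values, with connected fibers.

Within a cell, the points at which the derivative of $\nu\cdot\kappa$ along the fiber vanishes form a closed analytic subset. By Lemma 2, these countably many subsets cover the cell. By Baire's theorem one of them has interior, and so is the whole cell. Thus each cell has a contrast that is constant on each of its fibers. Let $\mathcal N$ be the finite set of these contrasts.

For $J+1$ grids $\mathcal G_0,\dots,\mathcal G_J$ and a common $\sigma$, put
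$$\Pi=\prod_{\nu\in\mathcal N}\ \prod_{r<s}\{\nu\cdot\kappa(\mathcal G_r)-\nu\cdot\kappa(\mathcal G_s)\}.$$
If all residuals vanish, two of the grids share a fiber, so $\Pi=0$. Łojasiewicz's inequality states that if $f$ and $g$ are continuous subanalytic functions on a compact set and $g$ vanishes wherever $f$ does, then $|g|\lesssim|f|^\gamma$ for some $\gamma>0$ (Bierstone and Milman, 1988, Theorem 6.4). With (9), it gives
$$|\Pi|\lesssim\epsilon_1^{\gamma}\quad\text{for all grids formed from values of }a(u)\text{ and }b(v).\tag{10}$$

*Step 3: choosing the grids.* Fix generic points $u_i^r,v_l^r\in[0,1]$, so that $\sum_{i,l}\nu_{il}(u_i^rv_l^r-u_i^sv_l^s)\ne0$ for all $\nu\in\mathcal N$ and $r<s$. The function $K_{uv}$ is bounded and Lipschitz. Let $\delta=\max|K_{uv}|$, and rescale the fixed points into a square of side $c_1\delta$ that contains a maximizer.

On that square, $K=\pm\delta uv$ plus a function of $u$, a function of $v$ and a remainder $O(c_1^3\delta^3)$. Contrasts remove the univariate functions. For small $c_1$, every factor of $\Pi$ is therefore at least of order $\delta^3$ in absolute value. By (10), $\delta\lesssim\epsilon^{2a}$ for some $a\in(0,1/2]$.

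Integrating $K_{uv}$ over $[0,u]\times[0,1]$ gives
$$\big|\Omega_{12}\{\zeta_1(u)-t_{11}\}-\tilde\Omega_{12}\{\tilde\zeta_1(u)-t_{11}\}\big|\lesssim\delta.$$
At $u=1$ this yields $|\Omega_{12}-\tilde\Omega_{12}|\lesssim\delta$. It then yields $|\Omega_{12}|\,\|\zeta_1-\tilde\zeta_1\|_\infty\lesssim\delta$. The same holds for every pair, and (4) bounds $\|C-\tilde C\|_F$.

Finally, the number of retained cases is of order $n$ with probability tending to one, and their empirical copula has error $O_P(n^{-1/2})$. So the bounds apply to the true and fitted models with $\epsilon=O_P(n^{-1/2})$. Take $\hat F_j=\Phi\circ\tilde\zeta_j\circ\hat Q_j$, where $\tilde\zeta_j$ belongs to the fitted model and $\hat Q_j$ is the empirical marginal distribution function of the retained cases. ∎

### Proof of Theorem 3(a)

It suffices to treat $p=2$, since we may append independent, fully observed variables. We find two models whose correlations differ by the stated order and whose squared Hellinger distance is a small multiple of $1/n$. Le Cam's two-point bound then applies.

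If $m>n^{1/(2k+2)}$, the stated order is $n^{-1/2}$. In that case take standard normal marginals, $\pi=1/2$, and correlations $0$ and $cn^{-1/2}$.

Otherwise, use (8) with $\beta=1$ and $s=1+\delta$, where $\delta=c(mn)^{-(k+1)/(2k+3)}$. The correlations differ by order $\delta$. The quantiles $y_q=\sqrt2\,t_q$ are shared provided that
$$\xi(y_q)=\xi_q:=t_q\big(\sqrt{1+s^{-2}}-\sqrt2\,s\big)=O(\delta).$$
Fix a smooth function $b$ supported in $[-1,1]$ with $b(0)=1$, and set
$$\xi(y)=\sum_q\xi_q\,b\{(y-y_q)/h\},\qquad h=A\delta^{1/(k+1)}.$$
Choose $A$ so large that $|\xi'|\le1/4$, and then choose $c$ small. The bumps are disjoint because $m\le n^{1/(2k+2)}$, and the first $k+1$ derivatives of $\xi$ are bounded.

Take $\pi=f(y)/4$ and $\tilde\pi=1/\{4g(x)\}$. Both are at most $1/2$ everywhere and have the required properties on the box. By (8), the respondent densities satisfy $\tilde p\tilde\pi=p\pi\,e^{\tilde\beta x\xi(y)}$. Respondents therefore contribute $O(\int\xi^2)=O(mh\delta^2)$ to the squared Hellinger distance.

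Nonrespondents contribute no more. Indeed, the response probabilities $r$ and $\tilde r$ given $X=x$ are at most $1/2$, so $|\sqrt{1-r}-\sqrt{1-\tilde r}|\le|\sqrt r-\sqrt{\tilde r}|$. By the Cauchy–Schwarz inequality, the square of the right side is at most the respondents' contribution at $x$.

Finally, $nmh\delta^2=Ac^{(2k+3)/(k+1)}$, which is as small as we wish. ∎

### Proof of Theorem 3(b)

Put $r=(m_*n)^{-1/3}$, so that $r\asymp(mn)^{-1/3}+n^{-1/2}$ and $h\asymp r\asymp(nm_*h)^{-1/2}$. With probability tending to one, each part of the sample has size of order $n$.

*Step 1: the pilot estimate.* We can write $Q\propto\exp(-\sum_{j<k}\Omega_{jk}z_jz_k)\prod_j\mu_j(dz_j)$ for probability measures $\mu_j$ on $[-1,1]$. Each $\log(dQ_j/d\mu_j)$ is bounded and Lipschitz in $z_j$, however rough $w_j$ may be. Hence $c=dQ/dQ^\otimes$ has the form (3), with $\omega_{jk}=-\Omega_{jk}$ and $\zeta_j(y_j)=z_j$.

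The class (3) has $L_2$ bracketing entropy $O(1/\epsilon)$ under any probability measure (van der Vaart and Wellner, 1996, Theorem 2.7.5). For bounded least squares, their Theorem 3.4.1 and Lemma 3.4.2 then give
$$\|\hat c-c\|^2_{L_2(Q^\otimes)}=O_P(n^{-2/3}).\tag{11}$$

*Step 2: the weight functions.* Under $Q$, each $Z_j$ has a density bounded above and below on $[-1,1]$. Since $nh\gtrsim\sqrt n$, binomial tail bounds show that all windows have mass in $[h/2,2h]$ with probability tending to one. Their lengths on the $z$ scale are then $O(h)$. For small $c_0$, they are disjoint and lie in $|z|\ge1/4$. Thus $Q(U_j^\pm)\asymp m_*h$, and these masses are estimated with relative error $O_P(r)$. It follows that $Qg_j$ and $Qg_j^\circ$ are $O_P(r)$ and that, with probability tending to one,
$$Q|g_j|\lesssim1,\qquad \|g_j\|_\infty+Qg_j^2\lesssim(m_*h)^{-1}.$$
With probability tending to one, $e_j=Q(g_jZ_j)$ and $e_j^\circ=Q(g_j^\circ Z_j)$ also lie between positive constants. Since $|t(Y_j)-Z_j|\lesssim h$ on the windows, $\hat e_j=e_j+O_P(r)$.

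*Step 3: the corrected averages.* Let $G$ be one of the three products used in Algorithm 1. Given the earlier parts of the sample, $\hat\Theta(G)$ has variance $O\{(nm_*h)^{-1}\}=O(r^2)$ and mean
$$\int G\log c\;dQ^\otimes+\int G\,\{c/\hat c-1-\log(c/\hat c)\}\,dQ^\otimes.$$
By (11), the second integral is $O_P\{n^{-2/3}/(m_*h)\}=O_P(r)$. In the first, every term of $\log c$ other than $-\Omega_{jk}z_jz_k$ omits $y_j$ or $y_k$. Its integral therefore carries a factor $Qg$ or $Qg^\circ$, which is $O_P(r)$. With $\omega=-\Omega_{jk}$, we obtain
$$\frac{\hat\Theta(g_jg_k^\circ)}{\hat e_j}=\omega e_k^\circ+O_P(r),\quad \frac{\hat\Theta(g_j^\circ g_k)}{\hat e_k}=\omega e_j^\circ+O_P(r),\quad \hat\Theta(g_j^\circ g_k^\circ)=\omega e_j^\circ e_k^\circ+O_P(r).$$

Let $\epsilon$ be the largest of the three errors. If $|\omega|$ exceeds a large multiple of $\epsilon$, the bracket in Algorithm 1 equals $1/e_k^\circ+O(\epsilon/|\omega|)$. Otherwise, truncation makes both $\hat\Omega_{jk}$ and $\omega$ of size $O(\epsilon)$. In either case $\hat\Omega_{jk}-\Omega_{jk}=O_P(r)$, and (4) transfers this rate to $\hat C$.

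The models of part (a) with $k=0$ belong to $\mathcal P_\times$ when $M\ge10$, so the rate is minimax. ∎
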